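# The price of finding out whether combining regression procedures helps

Claude

*Autonomous unpublished manuscript*

Pursuing the best $l_1$-constrained linear combination of $M$ regression procedures costs an additional risk of order $M/n$ when $M\leqslant\sqrt n$, and of order $\{\log(\mathrm eM/\sqrt n)/n\}^{1/2}$ otherwise. We ask whether it is cheaper merely to find out if the best combination improves on the best single procedure. In the worst case it is not, even by a logarithmic factor. For every fixed $K$ there are candidates for which no test can distinguish the absence of any improvement from a $K$-fold reduction of a risk of this order. The proof hides the improvement by recursive secret sharing. It also shows that testing $M$ linear inequalities on a Gaussian mean can be as hard as estimating the mean. The answer changes when the best combination is exact. For $M\leqslant n$, the improvement then becomes detectable at order $\sqrt M/n$, up to a logarithmic factor.

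*Keywords:* aggregating procedures; linear combining; linear inequalities; minimax testing; secret sharing

## 1. Introduction

The cost of combining regression procedures is well understood. Juditsky and Nemirovski (2000) determined it for a large number $M$ of candidates under an $l_1$ constraint on the coefficients. Yang (2004) treated the other polynomial orders of $M$ and found a change of behaviour at $M=\sqrt n$. The exact order, due to Tsybakov (2003), is

$$
\psi_n(M)=\begin{cases}M/n & \text{when } M\leqslant\sqrt n,\\[2pt] \{\log(\mathrm eM/\sqrt n)/n\}^{1/2} & \text{when } M>\sqrt n.\end{cases}
$$

Lecué (2013) showed that least squares attains it. See Bunea *et al*. (2007) for other constraints, and Peng (2026) for affine candidates computed from the same data. The size of the gain from combining has been studied for nested models by Peng and Yang (2022) and Chen *et al*. (2023).

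Yang (2004) stressed that $\psi_n(M)$ can be far larger than the price $(\log M)/n$ of matching the best single candidate, and that the statistician does not know whether anything will be obtained in return. His remedy was an estimator that behaves well in either case. This leaves a question open: can one find out? For instance, can a pilot sample, too small for learning good coefficients, reveal that good coefficients exist? With $M$ fixed, this is related to testing forecast encompassing (Harvey and Newbold 2000). We know of no determination of its difficulty as $M$ grows.

There are reasons to expect a saving. Without a constraint on the coefficients, the gain over a given candidate is a squared norm. A squared norm can be detected at order $\sqrt M/n$ (Baraud 2002), and Kong and Valiant (2018) estimate the performance of the best linear predictor from far fewer observations than are needed to find it.

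Under the constraint, the absence of a gain is a system of linear inequalities, and such hypotheses are harder to test. Lower bounds have been obtained by matching moments (Juditsky and Nemirovski 2002). The closest result to ours is that of Blanchard *et al*. (2018): testing whether a Gaussian mean lies in an orthant is as hard as estimating it, up to a power of the logarithm of the dimension. Logarithmic savings in such problems can be real. Cai and Low (2011) obtained one for estimating the $l_1$ norm.

We show that for general candidates there is no saving at all. The smallest detectable gain is of order exactly $\psi_n(M)$, on both sides of $M=\sqrt n$ and at the transition. This remains so if the only improvements to be detected are those that divide the risk by a large constant. The lower bound comes from a prior on a tree, which gives a coding-type construction described by only $M$ inequalities. We also show that a polynomial saving appears when the best combination is exact or nearly so. For exact combinations, the change of behaviour moves from $M=\sqrt n$ to $M=n$.

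Section 2 gives the upper and lower bounds. Section 3 presents the result on linear inequalities behind the main lower bound. Section 4 discusses extensions, and Section 5 contains the remaining proofs.

## 2. Bounds on detecting an improvement

We observe independent pairs following the model

$$
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\ldots,n,
$$

where $X_i$ has distribution $P_X$ and $\varepsilon_i$ is standard normal and independent of $X_i$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$. The candidates $f_1,\ldots,f_M$ are fixed functions, for example estimators fitted on separate data. We assume throughout that

$$
\|f\|_\infty\leqslant1,\qquad \|f_j\|_\infty\leqslant1,\qquad n\geqslant2,\qquad 2\leqslant M\leqslant\mathrm e^n .
$$

The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line.

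Let $\mathbf F=\{\sum_j\theta_jf_j:\sum_j|\theta_j|\leqslant1\}$, and let $f^*$ be the projection of $f$ on $\mathbf F$. The best single risk, the best combined risk and the gain are

$$
R^\circ(f)=\min_j\|f-f_j\|^2,\qquad R^*(f)=\|f-f^*\|^2,\qquad G(f)=R^\circ(f)-R^*(f).
$$

For $2\leqslant K\leqslant\infty$ and $\rho>0$, we test

$$
H_0:\ G(f)=0\qquad\text{against}\qquad H_1(K,\rho):\ R^\circ(f)\geqslant\rho\ \text{ and }\ R^*(f)\leqslant R^\circ(f)/K .
$$

The case $K=\infty$ means that $R^*(f)=0$. The *error* of a test is its largest probability of rejection under $H_0$ plus its largest probability of acceptance under $H_1$.

The *detection threshold* $\rho_n(M,K)$ is the infimum of those $\rho$ for which, whatever $P_X$ and the $M$ candidates are, some test has error at most $0.1$. The test may depend on $P_X$ and on the candidates. Clearly $\rho_n(M,K)$ is non-increasing in $K$.

### 2.1. A test based on the empirical gain

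The obvious method is to carry out the combination and look at the result. Let $\hat R(g)=n^{-1}\sum_i\{Y_i-g(X_i)\}^2$ and

$$
\hat G=\min_j\hat R(f_j)-\min_{g\in\mathbf F}\hat R(g).
$$

**Proposition 1.** *With probability at least $0.95$,*

$$
\tfrac12G(f)-C\psi_n(M)\leqslant\hat G\leqslant\tfrac32G(f)+C\psi_n(M).
$$

This is essentially a consequence of the analysis of least squares in Lecué (2013). A proof for our setting is included in Section 5. Since $G(f)\geqslant\rho/2$ under $H_1(K,\rho)$, rejecting when $\hat G>C\psi_n(M)$ gives

$$
\rho_n(M,K)\leqslant C\psi_n(M). \tag{1}
$$

This test does not use $P_X$.

### 2.2. A two-stage test

To refute the optimality of $f_j$, it is enough to find a direction of descent from $f_j$. The direction need not lead anywhere near $f^*$. We choose it on one part of the data and test it on the other, in the manner of Cox (1975).

Assume that $P_X$ is known, and let $\{\phi_l\}$ be an orthonormal basis of the span $V$ of the candidates. Let $\mathcal C_j$ be the closed convex cone generated by $\mathbf F-f_j$. Put $n_1=\lfloor n/2\rfloor$ and $\delta=C_1\{(\log M)/n\}^{1/2}$, with $C_1$ sufficiently large.

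*Step 1.* Compute $\tilde f=\sum_l\{n_1^{-1}\sum_{i\leqslant n_1}Y_i\phi_l(X_i)\}\phi_l$.

*Step 2.* For each $j$, let $u_j$ be the projection of $\tilde f-f_j$ on $\mathcal C_j$.

*Step 3.* Divide the remaining observations into $\lceil8\log(100M)\rceil$ groups of equal size, discarding any remainder. Let $T_j$ be the median of the group means of $\{Y_i-f_j(X_i)\}u_j(X_i)$.

*Step 4.* Reject $H_0$ if $T_j>\delta\|u_j\|$ for every $j$.

If there are too few observations for step 3, the test accepts $H_0$.

### 2.3. An upper bound for accurate combinations

**Theorem 1.** *Let $\epsilon=\{R^*(f)+(\log M)/n\}^{1/2}$. The two-stage test rejects with probability at most $0.05$ when $G(f)=0$, and with probability at least $0.95$ when*

$$
G(f)\geqslant C\epsilon\{\epsilon+(M/n)^{1/2}\}. \tag{2}
$$

*Consequently,*

$$
\rho_n(M,K)\leqslant C\min\left\{\psi_n(M),\ \frac{M}{nK}+\frac{\sqrt{M\log M}}{n}\right\}. \tag{3}
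$$

**Remark 1.** When $R^*(f)\leqslant M/n$, condition (2) asks only that the gain exceed a multiple of the geometric mean of $M/n$ and $\epsilon^2$. For the related problem of testing a zero mean against a cone, see Wei *et al*. (2019).

**Proof of Theorem 1.** If step 3 cannot be carried out, then $\log M\geqslant cn$. Since $G(f)\leqslant4$, condition (2) is then impossible for large $C$. We exclude this case.

Let $\bar f$ be the projection of $f$ on $V$, and write

$$
\tilde f-f_j=p_j+v+z,\qquad p_j=f^*-f_j,\quad v=\bar f-f^*,\quad z=\tilde f-\bar f .
$$

Each of the following holds with probability at least $0.99$:

(a) $|T_j-\langle f-f_j,u_j\rangle|\leqslant\delta\|u_j\|$ for all $j$;

(b) $|\langle p_j,z\rangle|\leqslant\delta\|p_j\|+\delta^2$ for all $j$;

(c) $\|z\|^2\leqslant CM/n$.

For (a), condition on the first part of the data. The variables in step 3 have second moment at most $5\|u_j\|^2$. By Chebyshev's inequality, each group mean has the stated accuracy with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $1/(100M)$. Statement (b) is Bernstein's inequality for the variables $Y_ip_j(X_i)$, where $\|p_j\|_\infty\leqslant2$. Statement (c) follows from $\mathrm E\|z\|^2\leqslant2M/n_1$.

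If $G(f)=0$, then $f^*=f_j$ for some $j$. Thus $\langle f-f_j,u\rangle\leqslant0$ for all $u\in\mathcal C_j$, and under (a) the test accepts.

For the power, put $G_j=\|f-f_j\|^2-R^*(f)=\|p_j\|^2+2\langle p_j,v\rangle$. Since $f^*$ is a projection, $\langle p_j,v\rangle\geqslant0$, and so $\|p_j\|^2\leqslant G_j$. Since $p_j\in\mathcal C_j$, and the residual of a projection on a cone lies in the polar cone,

$$
\langle p_j,u_j\rangle\geqslant\langle p_j,p_j+v+z\rangle\geqslant G_j/2-|\langle p_j,z\rangle| .
$$

Also $\langle f-f_j,u_j\rangle=\langle p_j+v,u_j\rangle$ and $\|u_j\|\leqslant\|p_j\|+\|v\|+\|z\|$. Under (a) and (b), therefore,

$$
T_j-\delta\|u_j\|\geqslant \frac{G_j}2-\delta G_j^{1/2}-\delta^2-(\|v\|+2\delta)\bigl(G_j^{1/2}+\|v\|+\|z\|\bigr).
$$

We have $G_j\geqslant G(f)$ and $\|v\|^2\leqslant R^*(f)$. Hence (c) and (2) make the right-hand side positive for every $j$.

Finally, if $K$ exceeds a large constant, then (2) holds under $H_1(K,\rho)$ as soon as $\rho\geqslant C\{M/K+(M\log M)^{1/2}\}/n$. For smaller $K$, use (1) and $\psi_n(M)\leqslant M/n$. Together with (1), this proves (3). □

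### 2.4. Lower bounds for detection

Our main result is that (1) cannot be improved for any fixed $K$. In both theorems below the design is uniform on $[0,1]$.

**Theorem 2.** *There is an absolute constant $\beta$ with the following property. For all $n$, $M$ and $2\leqslant K<\infty$, there exist $M$ candidates such that every test of $H_0$ against $H_1(K,\rho)$ has error at least $0.9$ when*

$$
\rho\leqslant cK^{-\beta}\psi_n(M).
$$

The next bound covers exact combinations. It adapts a familiar argument from sparse detection; see Ingster *et al*. (2010).

**Theorem 3.** *For all $n$ and $M$, there exist $M$ candidates such that every test of $H_0$ against $H_1(\infty,\rho)$ has error at least $0.9$ when*

$$
\rho\leqslant c\{\log(1+M/n)/n\}^{1/2}.
$$

Comparing these theorems with (3) gives the following.

**Corollary 1.** *For each fixed $2\leqslant K<\infty$, the threshold $\rho_n(M,K)$ is of order $\psi_n(M)$, uniformly in $n$ and $M$. Moreover, let $M=\lceil n^\tau\rceil$ with $\tau>0$.*

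(i) *If $\tau\leqslant\frac12$, then $\rho_n(M,K_n)/\psi_n(M)\to0$ if and only if $K_n\to\infty$. The ratio decreases at least polynomially in $n$ if and only if $K_n$ increases at least polynomially.*

(ii) *If $\tau\leqslant1$, then $\rho_n(M,\infty)$ is of order $n^{\tau/2-1}$, up to a factor $(\log n)^{1/2}$.*

(iii) *If $\tau>1$, then $\rho_n(M,K)$ is of order $(\log n/n)^{1/2}$, uniformly over $2\leqslant K\leqslant\infty$.*

**Remark 2.** Suppose that the risk at stake is $\rho$, and that $M\leqslant1/\rho$. Realizing the gain takes of order $M/\rho$ observations. In the worst case, so does learning that the gain exists, even if it would remove 99% of the risk. If it would remove all of the risk, then of order $(M\log M)^{1/2}/\rho$ observations are enough.

**Remark 3.** Theorem 2 also shows that the additive term in Proposition 1 cannot be reduced in order by any other estimator of $G(f)$. It gives a further reason for the multi-direction aggregation of Yang (2004), which does not require the statistician to know whether combining helps.

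## 3. Testing linear inequalities

Theorem 2 rests on a construction in the Gaussian model $y\sim N(\mu,I_D)$. For vectors we write $|\cdot|_p$ for the $l_p$ norm and a dot for the inner product.

**Proposition 2.** *There is an absolute integer $\gamma\geqslant1$ with the following property. Let $\ell\geqslant2$ and $N\geqslant1600\ell$ be integers, let $m\geqslant\ell$ be a power of two, and put $a=400\{(\log m)/\ell\}^{1/2}$. Then there exist integers $D,J<Nm^\gamma$, vectors $g_1,\ldots,g_J\in\mathbb R^D$ with $|g_j|_1\leqslant1$, a number $r\in[Na^2/2,Na^2]$, and finitely supported priors $\pi_0,\pi_1$ for $\mu$, such that:*

(i) *on both supports, $|\mu|_\infty\leqslant(r/\ell)^{1/2}$, $|\mu|_1\leqslant3Na$, and $|\mu-xg_j|_2^2\geqslant r/2$ for all $j$ and all real $x$;*

(ii) *on the support of $\pi_0$, $\mu\cdot g_j\leqslant0$ for all $j$;*

(iii) *for each $\mu$ in the support of $\pi_1$, there are $\theta_j\geqslant0$ with*

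$$
\sum_j\theta_j\leqslant64Na,\qquad \Bigl|\mu-\sum_j\theta_jg_j\Bigr|_2^2\leqslant\frac{5r}\ell;
$$

(iv) *the marginal laws of $y$ under the two priors are at total variation distance at most $0.01$.*

The idea is as follows. Each node of a tree holds a symbol, and each node other than the root displays its symbol as one spike in $\mu$. The symbols of the children are random shares of the symbol of the parent. The two priors differ only at the root. Sharing essentially squares the leakage at each level, so the noise conceals the root. On the other hand, shares of different symbols disagree almost everywhere. This is expressed by inequalities that each involve one parent and one group of its children. Because the inequalities are local, their number is proportional to the number of leaves.

The sharing scheme is a variant of that of Shamir (1979). Recursive sharing appears in Benaloh and Leichter (1990), concatenation of codes in Forney (1966), and concealment by random coding and noise in Wyner (1975). Describing a recursion by local linear inequalities is familiar from dynamic programming (Martin *et al*. 1990). Our task is to let the depth grow while losing only a constant factor in the separation, in the number of inequalities, and in the sum of the coefficients.

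**Corollary 2.** *For every $M$ there is a cone $\mathcal K\subset\mathbb R^D$, with $D\leqslant M$, defined by at most $M$ linear inequalities, such that every test of $\mu\in\mathcal K$ against $\operatorname{dist}^2(\mu,\mathcal K)\geqslant cM$ has error at least $0.9$.*

**Proof.** For $M$ below an absolute constant, take a half-line in $\mathbb R$. Otherwise apply Proposition 2 with $\ell=m=16$ and $N=\lfloor M/16^\gamma\rfloor$. Let $\mathcal K=\{\mu:\mu\cdot g_j\leqslant0\text{ for all }j\}$, whose polar cone $\mathcal K^\circ$ is generated by the $g_j$. The prior $\pi_0$ is supported on $\mathcal K$. On the support of $\pi_1$, Moreau's decomposition gives

$$
\operatorname{dist}^2(\mu,\mathcal K)=|\mu|_2^2-\operatorname{dist}^2(\mu,\mathcal K^\circ)\geqslant r/2-5r/16\geqslant cM .
$$

Now use (iv). □

**Remark 4.** Since $\mathrm E|y-\mu|_2^2\leqslant M$, the test based on $\operatorname{dist}(y,\mathcal K)$ succeeds at squared separation $CM$. Corollary 2 thus removes the logarithmic gap between the general upper bound of Blanchard *et al*. (2018) and the worst-case lower bound supplied by the orthant, without using more inequalities than the orthant has. It also gives a convex 1-Lipschitz functional of $\mu$ that cannot be estimated with error $o(\sqrt M)$. By comparison, $|\mu|_1/\sqrt M$ can be estimated with error of order $(M/\log M)^{1/2}$ (Cai and Low 2011).

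## 4. Generalization

The results remain true when $\mathbf F$ is replaced by the convex hull of the candidates. The proofs of the upper bounds carry over directly. In the lower bounds, all the improving combinations are convex, while under the null hypothesis one candidate is optimal even in the larger class $\mathbf F$.

Two matters are not settled here. One is the factor $(\log n)^{1/2}$ in Corollary 1(ii). The other is the exact dependence on $K$ when $K$ grows with $n$ and $\tau\leqslant1$. The constants $\beta$ and $\gamma$ in our construction are very large, and we have not tried to reduce them.

## 5. Proofs of the results

**Proof of Proposition 2.** For $k\geqslant0$, set

$$
w_k=(k+20)^2,\qquad \ell_k=\ell w_k,\qquad a_k=\frac{aw_k}{400},\qquad m_k=m^{w_k^3},\qquad q_k=m_k^{40}.
$$

Then $a_0=a$, and

$$
\ell_ka_k^2=\log m_k,\qquad \ell_k\leqslant\ell_{k+1}\leqslant m_k,\qquad m_{k+1}\leqslant m_k^{3/2},\qquad a_k^2\leqslant2^ka^2,\qquad \sum_{k\geqslant0}\frac1{w_k}\leqslant\frac1{19}. \tag{4}
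$$

Let $\mathbb F_k$ be the field with $q_k$ elements. Fix $\ell_k$ distinct points $x_1,\ldots,x_{\ell_k}$ in it; we suppress their dependence on $k$. Since $q_{k+1}\leqslant q_k^2$, we may also fix an injection $s\mapsto(\alpha(s),\alpha'(s))$ of $\mathbb F_{k+1}$ into $\mathbb F_k^2$. Say that a polynomial over $\mathbb F_k$ *carries* $s\in\mathbb F_{k+1}$ if it has the form

$$
p(x)=\xi+\xi'x+\alpha(s)x^2+\alpha'(s)x^3,\qquad \xi,\xi'\in\mathbb F_k .
$$

Polynomials carrying different symbols agree at no more than three points.

*The tree.* The leaves are at level $0$ and the root is at level $h$. The children of a node at level $k+1$ are divided into groups of size $\ell_k$. There are $m_k$ such groups unless the node is the root.

To define the top of the tree, put $d_k=\prod_{i<k}m_i\ell_i$. Let $h\geqslant1$ be the largest integer with $d_{h-1}\ell_{h-1}\leqslant N$, and give the root $\lfloor N/(d_{h-1}\ell_{h-1})\rfloor$ groups. By the maximality of $h$, this number is less than $m_{h-1}\ell_h\leqslant m_{h-1}^2$.

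Let $N_k$ be the number of nodes at level $k$. Then $N/2\leqslant N_0\leqslant N$, and $N_k=N_0/d_k$ for $k<h$. Put

$$
r=N_0a^2,\qquad b=(r/\ell)^{1/2}.
$$

*The priors.* A node $v$ at level $k$ receives a symbol $s_v\in\mathbb F_k$. The root receives $0$ under $\pi_0$ and $1$ under $\pi_1$. We then proceed down the tree. Independently for each group $v_1,\ldots,v_{\ell_k}$ with parent $u$, draw $p$ uniformly among the polynomials carrying $s_u$, and set $s_{v_i}=p(x_i)$.

The space $\mathbb R^D$ has a basis vector $e_{v,s}$ for each non-root node $v$ and each possible symbol $s$ of $v$. These coordinates form the *block* of $v$. There is one further basis vector $e_*$. Define

$$
\mu=be_*+\sum_{k<h}a_kS_k,\qquad S_k=\sum_{v\text{ at level }k}e_{v,s_v}.
$$

By (4), and since $d_k\geqslant400^k\ell$ for $k\geqslant1$,

$$
\sum_{1\leqslant k<h}N_ka_k^2\leqslant b^2,\qquad \sum_{k<h}N_ka_k\leqslant2N_0a. \tag{5}
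$$

As $a\leqslant b\leqslant N_0a$, this gives the first two bounds in (i).

*The inequalities.* Consider a group $v_1,\ldots,v_{\ell_k}$ at level $k$ whose parent $u$ is not the root. For every $s\in\mathbb F_{k+1}$ and every $p$ carrying $s$, form

$$
\tilde g=\frac1{\ell_ka_k}\sum_{i=1}^{\ell_k}e_{v_i,p(x_i)}-\frac1{a_{k+1}}e_{u,s}-\frac3{\ell_kb}e_* . \tag{6}
$$

If the parent is the root, use only $s=1$ and omit the middle term. Since $\ell_kb\geqslant3a_k$, we have $|\tilde g|_1\leqslant3/a_k$. The vectors $g_j$ are all the vectors $a_k\tilde g/3$.

Each $g_j$ involves at most $\ell_0\leqslant N_0/2$ leaves. The other leaves contribute at least $r/2$ to $|\mu-xg_j|_2^2$, which completes (i).

Both $D$ and $J$ are at most

$$
\sum_{k<h}N_kq_k^4\leqslant N\sum_{k\geqslant0}m^{E_k},\qquad E_k=160w_k^3-\sum_{i<k}w_i^3 .
$$

The positive term of $E_k$ grows like $k^6$ and the negative term like $k^7$. Hence $E_k\leqslant E-k$ for an absolute positive integer $E$. It follows that $D,J\leqslant2Nm^E<Nm^\gamma$, with $\gamma=E+2$.

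*Verification of* (ii). If $u$ is not the root, the vector (6) satisfies

$$
\mu\cdot\tilde g=\frac{\#\{i:p(x_i)=s_{v_i}\}-3}{\ell_k}-\mathbf 1\{s=s_u\}.
$$

This is non-positive if $s=s_u$. If $s\neq s_u$, there are at most three agreements, so it is again non-positive. At the root the indicator is absent, but under $\pi_0$ we have $s=1\neq s_u$, and the second argument applies.

*Verification of* (iii). Under $\pi_1$, the polynomial actually drawn for each group defines one of the vectors (6). Give this vector the weight $r\ell_k/N_k$ if the group is at level $k$. The weights at each level sum to $r$, and the weighted sum of the vectors at level $k$ is

$$
\frac{r}{N_ka_k}S_k-\frac r{N_{k+1}a_{k+1}}S_{k+1}-\frac{3b}{w_k}e_*,
$$

without the middle term when $k=h-1$. The sum over $k$ telescopes to $aS_0-b'e_*$, where $0\leqslant b'\leqslant3b/19$. By (5), its squared distance from $\mu$ is at most $4b^2+b^2=5r/\ell$. In terms of the normalized vectors $g_j$, the total weight is

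$$
\sum_{k<h}\frac{3r}{a_k}\leqslant\frac{1200}{19}N_0a\leqslant64Na .
$$

*Verification of* (iv). For a signed measure, let $\|\cdot\|_1$ denote the total variation norm. For a node at level $k$ with symbol $s$, let $B_{k,s}$ be the law of the coordinates of $y$ in the blocks of its strict descendants. Put

$$
\eta_k=\max_{s,s'}\|B_{k,s}-B_{k,s'}\|_1 .
$$

We prove by induction that $\eta_k\leqslant m_k^{-10}$. A leaf has no descendants, so $\eta_0=0$.

Assume the bound at level $k<h$, so that $\ell_k\eta_k\leqslant m_k^{-9}\leqslant1$. Let $A_t$ be the law of the block of a level-$k$ node with symbol $t$. Given that the parent has symbol $s$, the observations from one group and its descendants have law

$$
\Gamma_s=\mathrm E_p\bigotimes_{i=1}^{\ell_k}\bigl(A_{p(x_i)}\otimes B_{k,p(x_i)}\bigr),
$$

where $p$ is uniform among the polynomials carrying $s$. Write $B_{k,t}=B_{k,0}+\Delta_t$, with $\|\Delta_t\|_1\leqslant\eta_k$, and expand the product. The terms with at least two factors $\Delta$ have total norm at most

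$$
(1+\eta_k)^{\ell_k}-1-\ell_k\eta_k\leqslant(\ell_k\eta_k)^2 .
$$

Consider next the term with a single factor $\Delta$ in position $i$, and condition on $p(x_i)$. This value is uniform on $\mathbb F_k$, whatever $s$ is. Given the value, $p$ is uniform over $q_k$ polynomials. Any two of them differ by a non-zero multiple of $x-x_i$, and therefore disagree at every other point.

The joint law of the other $\ell_k-1$ blocks of the group is thus a uniform mixture of $q_k$ normal laws. Their means are orthogonal and have squared length $(\ell_k-1)a_k^2\leqslant\log m_k$. The $\chi^2$ divergence of this mixture from the standard normal law is

$$
\frac{\exp\{(\ell_k-1)a_k^2\}-1}{q_k}\leqslant m_k^{-39}.
$$

Replacing the mixture by the standard normal law changes the term by at most $\eta_km_k^{-19}$ in norm. After this replacement the term does not depend on $s$. The term with no factor $\Delta$ is treated in the same way, with $i=1$, at a cost of at most $m_k^{-19}$. Consequently,

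$$
\|\Gamma_s-\Gamma_{s'}\|_1\leqslant2(\ell_k\eta_k)^2+2(1+\ell_k\eta_k)m_k^{-19}\leqslant6m_k^{-18}.
$$

A node at level $k+1$ has at most $m_k^2$ groups, which are independent given its symbol. Thus

$$
\eta_{k+1}\leqslant6m_k^{-16}\leqslant m_k^{-15}\leqslant m_{k+1}^{-10},
$$

which completes the induction. The root has no block, and the coordinate $e_*$ is independent of the others and has the same law under both priors. Hence the distance in (iv) is at most $\eta_h/2\leqslant0.01$. □

**Proof of Theorem 2.** If $M>n^2$, then $\log(\mathrm eM/\sqrt n)\leqslant3\log(1+M/n)$, and the result follows from Theorem 3, which is proved independently below. If $n<M\leqslant n^2$, then $\psi_n(M)\leqslant\sqrt3\,\psi_n(n)$. Since candidates may be repeated, we may assume that $M\leqslant n$.

We use the following standard fact (Vershynin 2018, Theorem 4.4.5). If $\Phi$ is an $n\times D$ matrix of independent uniform signs and $D\leqslant n$, then its operator norm is at most $C_0\sqrt n$ with probability at least $0.99$. Put

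$$
t=\frac2{C_0\sqrt n},\qquad \ell=\lceil12K\rceil .
$$

Suppose first that $m$ and $N$ satisfy the conditions of Proposition 2, together with

$$
Nm^\gamma\leqslant M,\qquad 64tNa\leqslant1. \tag{7}
$$

Let $\varphi_1,\varphi_2,\ldots$ be the Rademacher functions on $[0,1]$. Under the uniform design they are independent uniform signs. For $u\in\mathbb R^D$, write $\varphi_u=\sum_iu_i\varphi_i$. With $b=(r/\ell)^{1/2}$, take as candidates and regression function

$$
f_0=\tfrac12,\qquad f_j=\tfrac12(1+\varphi_{g_j})\quad(1\leqslant j\leqslant J),\qquad f=\tfrac12(1+tb+t\varphi_\mu).
$$

There are at most $M$ candidates. All these functions are bounded by $1$, because $|g_j|_1\leqslant1$ and $tb+t|\mu|_1\leqslant4tNa\leqslant1$.

Under $\pi_0$, parts (i) and (ii) of Proposition 2 give, with $g_0=0$,

$$
\langle f-f_0,f_j-f_0\rangle=\frac t4\,\mu\cdot g_j\leqslant0,\qquad \langle f-f_0,-f_j-f_0\rangle=-\frac t4(2b+\mu\cdot g_j)\leqslant0 .
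$$

So $f_0$ is the projection of $f$ on $\mathbf F$, and $H_0$ holds.

Under $\pi_1$, give $f_j$ the weight $t\theta_j$ from part (iii), and put the remaining weight on $f_0$. This is a convex combination by (7). Parts (i) and (iii) give

$$
R^\circ(f)\geqslant\frac{t^2r}8,\qquad R^*(f)\leqslant\frac{t^2}4\Bigl(b^2+\frac{5r}\ell\Bigr)\leqslant\frac{t^2r}{8K}.
$$

Thus $H_1(K,\rho)$ holds for every $\rho\leqslant t^2r/8$.

Given the design, the response vector is a known constant plus $(t/2)\Phi\mu+\varepsilon$, where $\Phi$ has entries $\varphi_l(X_i)$. With probability at least $0.99$, the operator norm of $(t/2)\Phi$ is at most $1$. On this event the responses can be generated from $y\sim N(\mu,I_D)$: add to $(t/2)\Phi y$ the known constant and an independent centred normal vector with covariance $I_n-(t^2/4)\Phi\Phi^{\mathsf T}$. By part (iv), the two mixture laws of the data are within $0.02$ in total variation distance. Every test therefore has error at least $0.98$.

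It remains to choose $m$ and $N$. Write $M=xz$, where $z=\min(M,\sqrt n)$. Then $1\leqslant x\leqslant z$ and $n\psi_n(M)=z\{\log(\mathrm ex)\}^{1/2}$. Let $m$ be the smallest power of two that is at least $\ell x^{1/\gamma}$, so that

$$
m^\gamma\leqslant(2\ell)^\gamma x,\qquad \log m\geqslant\gamma^{-1}\log(\mathrm ex).
$$

Set

$$
N'=\frac{c_1z}{(2\ell)^\gamma\sqrt{\log m}},\qquad N=\lfloor N'\rfloor .
$$

For small $c_1$, condition (7) holds. If $N'\geqslant1600\ell$, the preceding argument applies, and

$$
\frac{t^2r}8\geqslant\frac{cN\log m}{\ell n}\geqslant c\,\ell^{-\gamma-1}\psi_n(M).
$$

If $N'<1600\ell$, then $\log m\leqslant2\ell z$ implies $z\leqslant C\ell^{2\gamma+3}$. Hence $n\psi_n(M)\leqslant z^2\leqslant C\ell^{4\gamma+6}$, and a lower bound $c/n$ is enough. Take the constant candidates $0$ and $\frac12$. The functions $f=\frac12$ and $f=\frac12-0.01/\sqrt n$ satisfy $H_0$ and $H_1(\infty,10^{-4}/n)$ respectively, and the corresponding laws are within $0.01$ in total variation distance. The theorem follows with $\beta=4\gamma+6$. □

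**Proof of Theorem 3.** Let $N,q\geqslant1$ be integers with $Nq+1\leqslant M$, and let $0<t\leqslant1/(4N)$. Choose distinct Rademacher functions $\varphi_{i,s}$ and $\varphi'_{i,s}$, for $i\leqslant N$ and $s\leqslant q$. The candidates are $\frac12$ and the functions $\frac12(1+\varphi_{i,s})$. For $\mathbf s=(s_1,\ldots,s_N)$ uniform on $\{1,\ldots,q\}^N$, let

$$
f_{\mathbf s}=\tfrac12+t\sum_i\varphi_{i,s_i},\qquad f'_{\mathbf s}=\tfrac12+t\sum_i\varphi'_{i,s_i}.
$$

The function $f_{\mathbf s}$ is a convex combination of the candidates, and $R^\circ(f_{\mathbf s})=Nt^2$. The function $f'_{\mathbf s}$ satisfies $H_0$, since $f'_{\mathbf s}-\frac12$ is orthogonal to every candidate.

The marginal law of $Y$ is the same for all these functions. Let $Q$ be the product of the marginal laws of $X$ and $Y$, and let $\Lambda_{\mathbf s}$ be the density of $(X,Y)$ under $f_{\mathbf s}$ with respect to $Q$.

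Suppose that $\mathbf s$ and $\mathbf s'$ agree in $o$ places, and let $U$ be the sum of the $o$ common terms $t\varphi_{i,s_i}(X)$. Under $Q$, given $Y$ and the common signs, $\Lambda_{\mathbf s}$ and $\Lambda_{\mathbf s'}$ are independent and have the same mean. Hence $\mathrm E_Q\Lambda_{\mathbf s}\Lambda_{\mathbf s'}-1$ is the $\chi^2$ divergence of the law of $(U,Y)$ from the product of its marginals. By the data processing inequality, it does not decrease when $Y$ is replaced by $U+\varepsilon$. With $\phi$ the standard normal density,

$$
\mathrm E_Q\Lambda_{\mathbf s}\Lambda_{\mathbf s'}-1\leqslant\int\frac{\operatorname{var}\{\phi(y-U)\}}{\mathrm E\phi(y-U)}\,\mathrm dy\leqslant \operatorname{var}(U)\int\frac{\sup_{|u|\leqslant1/4}\phi'(y-u)^2}{\inf_{|u|\leqslant1/4}\phi(y-u)}\,\mathrm dy=C_2\,ot^2 .
$$

For independent $\mathbf s$ and $\mathbf s'$, the overlap $o$ is binomial with parameters $N$ and $1/q$. The $\chi^2$ divergence of the mixture law of the $n$ observations from $Q^n$ is therefore at most

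$$
\exp\{(N/q)(\mathrm e^{C_2nt^2}-1)\}-1 .
$$

The same bound holds for the mixture over $f'_{\mathbf s}$. If

$$
C_2nt^2\leqslant0.005\log(1+q/N), \tag{8}
$$

the bound is at most $\mathrm e^{0.005}-1<0.01$. The two mixtures are then within $0.1$ in total variation distance.

Now put $\lambda=\log(\mathrm e+M/n)$ and $z=\min(M-1,n)$, and take

$$
N=\lceil(z/\lambda)^{1/2}\rceil,\qquad q=\lfloor(M-1)/N\rfloor,\qquad t=c_2(\lambda/n)^{1/2}.
$$

We have $1\leqslant\lambda\leqslant2n$, $q\geqslant1$ and $q/N\geqslant\max(1,M/n)/16$. So both (8) and $4Nt\leqslant1$ hold for small $c_2$. Finally,

$$
Nt^2\geqslant c_2^2(z\lambda)^{1/2}/n\geqslant c\{\log(1+M/n)/n\}^{1/2}. \qquad\square
$$

**Proof of Proposition 1.** Write $\psi=\psi_n(M)$ and $L_g=\{Y-g(X)\}^2-\{Y-f^*(X)\}^2$. Let $P_n$ and $P$ denote the sample mean and the expectation. We show that, with probability at least $0.95$,

$$
|(P_n-P)L_g|\leqslant\tfrac12\|g-f^*\|^2+C\psi\qquad\text{for all }g\in\mathbf F. \tag{9}
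$$

This is enough. Indeed, convexity gives $PL_g\geqslant\|g-f^*\|^2$, so (9) implies

$$
\tfrac12PL_g-C\psi\leqslant P_nL_g\leqslant\tfrac32PL_g+C\psi .
$$

In particular, $\min_gP_nL_g\in[-C\psi,0]$. The proposition follows because $\hat G=\min_jP_nL_{f_j}-\min_gP_nL_g$ and $G(f)=\min_jPL_{f_j}$.

Suppose that $M\leqslant\sqrt n$. With $u=g-f^*$, we have $L_g=u^2-2(Y-f^*)u$ and $\|u\|_\infty\leqslant2$. Apply symmetrization and contraction to the quadratic term, and expand $u$ in an orthonormal basis of $V$. The Cauchy–Schwarz inequality then gives

$$
\mathrm E\sup_{g\in\mathbf F,\ \|u\|\leqslant s}|(P_n-P)L_g|\leqslant Cs(M/n)^{1/2}.
$$

Take $s_i=2^iC_3(M/n)^{1/2}$ for $i\geqslant0$, with $C_3$ large. By Markov's inequality, with probability at least $0.95$ the supremum at radius $s_i$ is at most $s_i^2/8$ for every $i$. This implies (9).

Suppose now that $M>\sqrt n$, and let $k=\lceil1/\psi\rceil$. Let $\mathbf F_k$ be the set of averages of $k$ elements of $\{0,\pm f_1,\ldots,\pm f_M\}$. Then

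$$
\log|\mathbf F_k|\leqslant\log\binom{2M+k}{k}\leqslant k\log\{\mathrm e(1+2M\psi)\}\leqslant Cn\psi .
$$

For each $g$ and $x>0$, Bernstein's inequality gives

$$
|(P_n-P)L_g|\leqslant C\{\|g-f^*\|(x/n)^{1/2}+x/n\}
$$

with probability at least $1-2\mathrm e^{-x}$. A union bound proves (9) on $\mathbf F_k$.

By Maurey's sampling argument, every $g\in\mathbf F$ is the mean of a random $\tilde g\in\mathbf F_k$ whose pointwise variance is at most $1/k$. Taking expectations over $\tilde g$, we have $0\leqslant\mathrm EL_{\tilde g}-L_g\leqslant1/k$ pointwise, and $\mathrm E\|\tilde g-f^*\|^2\leqslant\|g-f^*\|^2+1/k$. Since $1/k\leqslant\psi$, averaging over $\tilde g$ extends (9) to $\mathbf F$. □
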